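# Sharp Lower Bounds for Poisson Estimators and Random Weight Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fearnhead, Papaspiliopoulos and Roberts (2008) filter diffusions by giving each particle a random weight produced by a Poisson-type estimator. We bound the performance of all unbiased algorithms, adaptive and signed ones included, that use the same information. For the exponential of the integral of a continuous function known only to lie between two bounds, a centred Poisson estimator has exactly minimax relative second moment among estimators whose cost is stochastically no larger. If only the mean cost is counted, the least worst-case product of cost and relative second moment is asymptotically $e$ times the Cramér–Rao value. For a general state-space model, we give an exponential lower bound on the second moment of any likelihood estimator that uses at most $n$ random weights and stays unbiased under small changes of their laws. For long series on a torus, under boundedness and continuity conditions, a stratified particle filter comes arbitrarily close to this bound. In that setting log-normal noise is asymptotically the smallest possible, in convex order, among uniformly integrable estimators.

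## 1 Introduction

Likelihood calculations for diffusions involve exponential functionals which cannot be evaluated but can be estimated without bias. Fearnhead et al. (2008), henceforth FPR, use such estimates as the weights of a particle filter. Their Generalised Poisson Estimator (GPE) extends the Poisson estimator of Wagner (1987) and Beskos et al. (2006). They minimise its second moment over the law of the number of evaluations, and their central limit theorem isolates the variance due to the random weights. They also find empirically that the weights deteriorate over long intervals, and that intermediate resampling repairs this. Here we ask how much better any unbiased method could do.

Later work has mostly tuned or extended particular families of estimators; see Papaspiliopoulos (2011), Quiroz et al. (2021), Jin et al. (2022), Chopin et al. (2024) and Sanderski et al. (2026). Jacob and Thiery (2015) consider all algorithms, but study the existence of non-negative estimators and not their variance. Plaskota et al. (2000) and Kwas (2004) study orders of convergence for Feynman–Kac integrals over a fixed interval. The standard general bound on variance is the sequential Cramér–Rao inequality of Wolfowitz (1947). It turns out to have the wrong constant when the relative variance is of order one, which is where random weights are normally used.

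We obtain three groups of results.

First, suppose that the integrand on $[0,t]$ is known only to be continuous with values in $[L,U]$, and put $a=(U-L)t/2$. A centred Poisson estimator with mean cost $n$ has worst-case relative second moment $e^{a^2/n}$. For every $a$ and $n$, no unbiased algorithm with stochastically smaller cost does better.

Second, we consider estimators of a state-space likelihood built from $n$ random weights. The governing quantity is $S$, the sum over time of the posterior mean coefficients of variation of the weights. We prove a non-asymptotic lower bound in terms of $S$ which needs no compactness or mixing. For regular models on a torus, with $n$ of the order of the squared length of the series, we identify the best limiting noise: it is log-normal, with log-variance $S^2/n$. Bérard et al. (2014) proved a log-normal limit for the standard particle filter, and Doucet et al. (2015) and Sherlock et al. (2015) tune pseudo-marginal algorithms under a log-normal assumption. Our result shows that this form of noise is a property of the problem.

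Third, when only the mean cost is counted, the least worst-case product of cost and relative second moment is asymptotically $ea^2$, where the Cramér–Rao inequality gives $a^2$. This holds for a single path, and also for the Feynman–Kac likelihood of a partially observed Brownian motion on a torus. It is attained by non-negative estimators.

To our knowledge these results are new. The lower bounds use classical devices: the random bumps of Bakhvalov (1959), the inequality of Chapman and Robbins (1951), and convolution arguments in the style of Hájek (1970) and Jeganathan (1982). The filter combines stratification (Carpenter et al., 1999; Gerber and Chopin, 2015) with estimated look-ahead functions (Guarniero et al., 2017).

Section 2 sets out the problems. Section 3 treats the Poisson estimator, and Section 4 gives a general convolution theorem. Section 5 concerns particle filters and Section 6 long time intervals. Section 7 discusses limitations. Proofs are in the appendices.

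## 2 Problems, algorithms and assumptions

An *algorithm* draws a random seed and makes a sequence of calls, each chosen measurably from the seed and the earlier answers. It stops after an almost surely finite number $N$ of calls and returns a real number $R$. Only calls are charged.

The algorithm is *unbiased* on a class of instances if, for each of them, $R$ is integrable with mean equal to the target $\mu>0$. We call $V=R/\mu$ the *noise*. Its second moment is the reciprocal of the usual effective sample size per draw.

In the first three problems an instance is a continuous function $g$ with values in a known interval $[L,U]$, and a call returns one value of $g$. We write $M=U-L>0$ and $a=Mt/2$.

**(A) One path.** Here $g$ is defined on $[0,t]$ and $\mu=\exp\{-\int_0^t g(s)\,ds\}$. The GPE solves this problem conditionally on the bridge and its bounds.

**(B) Bridge expectation.** Here $g$ is defined on $\mathbb R^d$ and $\mu=\mathbb E\exp\{-\int_0^t g(W_s)\,ds\}$, for a Brownian bridge $W$ with given end-points. This is the target in Section 4 of FPR. The calls need not follow a path.

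**(C) Likelihood.** Here $g$ is defined on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $t$ is an integer, and
$$\mu=\mathbb E\Big[\exp\Big\{-\int_0^t g(W_s)\,ds\Big\}\prod_{i=1}^t f_i(W_i)\Big].$$
The process $W$ is Brownian motion on $\mathbb T^d$ with uniform initial law. The observation densities $f_i$ are known, uniformly Lipschitz, and uniformly bounded away from $0$ and $\infty$.

In the fourth problem the random weights themselves are the source of information.

**(D) Random weights.** A *model* $\mathcal M$ specifies a law $F_i(x,x')$ on $[0,\infty)$ for each $i=1,\dots,T$ and each pair of states. This law has mean $Q_i(x,x')$ and finite standard deviation $\sigma_i(x,x')$. The call $(i,x,x')$ returns a fresh draw $Y$ from it. Given an initial density $\eta_0$, the target is
$$\mu=\int \eta_0(x_0)\prod_{i=1}^T Q_i(x_{i-1},x_i)\,dx_{0:T}\in(0,\infty).$$

In FPR, $Q_i$ is the product of the transition and observation densities, and $Y$ is a known multiple of a GPE. Let $\pi$ be the smoothing law, whose density is proportional to the integrand above. Put $c_i=(\sigma_i/Q_i)(X_{i-1},X_i)$ and
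$$S=\sum_{i=1}^T\mathbb E_\pi c_i,\qquad S_2=\sum_{i=1}^T\mathbb E_\pi c_i^2 .$$

For $0<r<1$, let $\mathcal N_r(\mathcal M)$ be the set of models with $|dF_i'/dF_i-1|\le r$ for all $i,x,x'$. We require unbiasedness only on such a neighbourhood. Some requirement of this kind is needed to exclude an algorithm that already knows $\mu$. The usual likelihood estimate from a random weight particle filter satisfies it.

A model is *regular* if:

- the state space is $\mathbb T^d$ and $\eta_0=1$;
- $Y\le b$ and $Q_i\ge 1/b$;
- all the $Q_i$ and $\sigma_i$ have modulus of continuity $\omega$.

The constants $b>1$ and $d$ and the function $\omega$ are known and do not depend on $T$.

Finally, $G$ denotes a standard normal variable, $\Lambda_v=\exp(\sqrt v\,G-v/2)$, and $\Lambda_\infty=0$.

## 3 Exact optimality of the Poisson estimator

Let $m=(L+U)/2$, let $\kappa$ be Poisson with mean $n$, and let the $\psi_j$ be independent and uniform on $[0,t]$. The centred Poisson estimator for problem (A) is
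$$R=e^{-mt}\prod_{j=1}^{\kappa}\Big[1-\frac tn\{g(\psi_j)-m\}\Big].\tag{1}$$
The Poisson generating function shows that it is unbiased, and that
$$\mathbb EV^2=\exp\Big\{\frac tn\int_0^t(g-m)^2\Big\}\le e^{a^2/n}.\tag{2}$$
It is non-negative if $n\ge a$, and is then a GPE with upper bound $m+n/t$. The next result is proved in Appendix A.

**Theorem 1.** *In each of problems (A), (B) and (C), every unbiased algorithm satisfies, for all $z>1$,*
$$\sup_g\mathbb EV^2\cdot\sup_g\mathbb E z^N\ \ge\ \exp\{2a\sqrt{z-1}\}.\tag{3}$$
*In particular, if $N$ is stochastically dominated by a Poisson variable of mean $n$ for every $g$, then $\sup_g\mathbb EV^2\ge e^{a^2/n}$. In problem (A), the estimator (1) attains this value, and gives equality in (3) at $z=1+a^2/n^2$.*

Thus adaptive choice of evaluation points, adaptive stopping and negative outputs bring no worst-case gain over (1).

For comparison, the estimator GPE-1 of FPR has Poisson cost with mean $2a$. Its relative second moment in problem (A) is $\exp\{\int(g-L)^2/M\}$, with supremum $e^{2a}$. The optimum at the same cost is $e^{a/2}$.

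## 4 A convolution theorem

Theorem 1 constrains the tail of the cost and concerns only the second moment. We now describe the whole law of the noise, under a constraint on the mean cost.

Consider a sequence of problems with a scale parameter $a\to\infty$. Suppose that each has a constant $\mu_0$ and priors on instances indexed by $|u|\le u_0$, where $au_0\to\infty$. Let $\mathbb P_u$ be the joint law of the instance and the run of the algorithm. We assume the following.

**(H1)** For every $k$, the likelihood ratio of $\mathbb P_u$ to $\mathbb P_0$ for the seed and the first $k\wedge N$ answers is $\prod_{j\le k\wedge N}(1+u\xi_j)$. Here $\xi_j$ is determined by the seed and the first $j$ answers, and $|\xi_j|\le1/u_0$. Under $\mathbb P_0$, given the past, $\xi_j$ has mean zero and variance at most one.

**(H2)** For every real $\theta$, $\mu/\mu_0\to e^\theta$ in $\mathbb P_{\theta/a}$-probability.

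Appendix A verifies these conditions for (A)–(C), and Appendix D for regular models in (D). Define
$$\Psi(c)=\begin{cases}e/c,&0<c\le1,\\ e^{1/c},&c\ge1.\end{cases}$$

**Theorem 2.** *Assume (H1) and (H2), and let $c>0$. Consider unbiased algorithms with $\mathbb EN\le\{c+o(1)\}a^2$ uniformly over the instances. For (i) and (ii), assume also that the noises are uniformly integrable over the instances and along the sequence.*

*(i) Along a subsequence, and under suitable mixtures of the priors,*
$$(V,\,N/a^2)\ \Rightarrow\ (H\Lambda_{1/\tau},\,\tau).$$
*Here $(H,\tau)$ is independent of $G$, $\mathbb E\tau\le c$, $\mathbb EH=1$, and $H=0$ when $\tau=0$.*

*(ii) If $N\le\{c+o(1)\}a^2$ surely, then every limit law of $V$ under $\mathbb P_0$ is that of a variable $\rho$ with $\mathbb E(\rho\mid G)=\Lambda_{1/c}$. It therefore dominates $\Lambda_{1/c}$ in convex order.*

*(iii) The supremum of $\mathbb EV^2$ over the instances has lower limit at least $\Psi(c)$.*

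The proof is in Appendix B. Part (i) says that, on average over instances, an adaptive algorithm behaves like one which picks a budget at random, produces log-normal noise at that budget, and multiplies by a further factor.

## 5 Random weight particle filters

### 5.1 A lower bound for every model

**Theorem 3.** *Let $\mathcal M$ be any model in (D) with $S_2<\infty$. Suppose that an algorithm makes at most $n\ge1$ calls and is unbiased on $\mathcal N_r(\mathcal M)$ for some $r>0$. Then, under $\mathcal M$ itself,*
$$\mathbb EV^2\ \ge\ \exp\Big\{\frac{S^2}{n+S_2}\Big\}.\tag{4}$$

The proof is in Appendix C. The bound holds for the given model and data, whatever proposals, resampling scheme or control variates are used. If $S$ and $S_2$ grow linearly in $T$, bounded relative variance requires order $T^2$ random weights.

As an illustration, take a single state, $c_i\equiv c$ and $n=kT$. The product of $T$ sample means has $\mathbb EV^2=(1+c^2/k)^T$, while (4) gives $\exp\{Tc^2/(k+c^2)\}$.

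### 5.2 A filter which approaches the bound

Consider a regular model. For positive kernels $K=(K_1,\dots,K_T)$, define forward and backward functions by $\eta_0^K=h_T^K=1$ and
$$\eta_i^K(x')\propto\int\eta^K_{i-1}(x)K_i(x,x')\,dx,\qquad h^K_{i-1}(x)\propto\int K_i(x,x')h_i^K(x')\,dx',$$
each normalised to have integral one. Put
$$p_i^K(x,x')=\frac{\eta_{i-1}^K(x)\,h_i^K(x')}{\iint\eta^K_{i-1}K_i\,h^K_i}.$$
Then $S=\sum_i\iint p_i^Q\sigma_i$. This suggests placing the calls with density proportional to $p_i^Q\sigma_i$, and stratifying to suppress the other sources of error.

Fix $\delta>0$ and divide $\mathbb T^d$ into $J$ equal cubes, called cells and denoted by $A$ or $B$.

**Stratified random weight filter**

**SF0 (pilot).** For each $i,A,B$, make $\lceil\sqrt T\rceil$ calls at the centres of $A$ and $B$. On $A\times B$, let $\tilde Q_i$ be their mean projected onto $[1/b,b]$. Let $\tilde\sigma_{iAB}$ be their empirical standard deviation.

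**SF1 (allocation).** Put $p_{iAB}=\iint_{A\times B}p_i^{\tilde Q}$ and
$$n_{iAB}=\lceil\lambda\,p_{iAB}(\tilde\sigma_{iAB}+\delta)\rceil.$$
Choose $\lambda$ so that the numbers before rounding sum to $n^\circ=n-TJ^2(\lceil\sqrt T\rceil+1)$.

**SF2 (filtering).** Let $\gamma_0$ be the uniform law. For $i=1,\dots,T$ and each $A,B$, repeat the following independently $n_{iAB}$ times:

- draw $x$ from the normalised restriction of $\gamma_{i-1}$ to $A$, or uniformly on $A$ if $\gamma_{i-1}(A)=0$;
- draw $x'$ uniformly on $B$, and call $(i,x,x')$ to obtain $Y$;
- place a particle at $x'$ with weight $\gamma_{i-1}(A)Y/(Jn_{iAB})$.

The weighted particles form the measure $\gamma_i$. Return $R=\gamma_T(\mathbb T^d)$.

### 5.3 Theoretical properties

Write $\mathcal N(\mathcal M)=\mathcal N_r(\mathcal M)$ with $r=T^{-1/2}$. The next result is proved in Appendix D.

**Theorem 4.** *Let $T\to\infty$ with $n\ge\alpha T^2$ for a fixed $\alpha>0$, and let $v>0$.*

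*(i) Let the models $\mathcal M$ be regular, with $S^2/n\to v$. Consider algorithms that are unbiased on $\mathcal N(\mathcal M)$. If they make at most $n$ calls and their noises are uniformly integrable on these neighbourhoods, then every limit law of $V$ under $\mathcal M$ dominates $\Lambda_v$ in convex order. If they satisfy only $\mathbb EN\le n$ on $\mathcal N(\mathcal M)$, then*
$$\liminf\ \sup_{\mathcal N(\mathcal M)}\mathbb EV^2\ge\Psi(1/v).$$

*(ii) For every $\varepsilon>0$ there are $\delta$ and $J$, depending only on $b,\omega,d,\alpha,v,\varepsilon$, with the following property. For large $T$ the stratified filter is non-negative and unbiased and makes at most $n$ calls. For every convex $\varphi:\mathbb R\to\mathbb R$ of polynomial growth,*
$$\limsup\ \sup\ \mathbb E\varphi(V)\le\mathbb E\varphi(\Lambda_{v+\varepsilon}).$$
*The supremum is over all models in $\mathcal N(\mathcal M)$ and all regular $\mathcal M$ with $S^2\le\{v+o(1)\}n$.*

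**Comment.** For regular models $S_2=O(T)$. Taking $\varphi(x)=x^2$ therefore shows that the exponent in (4) is asymptotically sharp. The central limit theorem of FPR has contributions from propagation, from resampling and from the randomness of the weights. For the likelihood, only the last is unavoidable at this order. Convex order is the natural comparison here, since it orders the performance of pseudo-marginal algorithms (Andrieu and Vihola, 2016).

## 6 The cost of a long time interval

We return to counting evaluations of $g$. Let $\mathcal V(n)$ be the infimum of $\sup_g\mathbb EV^2$ over unbiased algorithms with $\sup_g\mathbb EN\le n$.

**Theorem 5.** *Consider problem (A) as $a\to\infty$, or problem (C) as $t\to\infty$ with $M$, $d$ and the bounds on the $f_i$ fixed. Then, for every $c>0$,*
$$\mathcal V(ca^2)\to\Psi(c),\qquad\text{and}\qquad \inf_{n>0} n\,\mathcal V(n)\sim ea^2=\frac e4M^2t^2 .$$
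*Both statements remain true if only non-negative estimators are allowed. In problem (B) the corresponding lower bounds hold as $a\to\infty$.*

The proof is in Appendix E. The Cramér–Rao value corresponding to $\Psi(c)$ is $1+1/c$, which is strictly smaller for every $c$.

The optimal strategy changes at $c=1$. Above this budget one spends the whole budget on every run. Below it one runs the estimator for $c=1$ with probability $c$, divides its output by $c$, and otherwise returns zero.

In problem (C) the optimum is approached by the filter of Section 5.2 with closely spaced intermediate times. So the remedy which FPR found empirically, once stratified, cannot be improved in the worst case, even in its constant.

## 7 Discussion

In problems (A) and (C), positivity asymptotically costs nothing at budgets of order $a^2$: the lower bounds allow signed outputs, while the optimal estimators are non-negative.

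The results have several limits. Theorems 1 and 5 are worst-case statements over bounded continuous functions, and known bounds on derivatives may permit faster methods. Theorems 3 and 4 concern a given model, but treat the generator of the weights as a black box. For problem (B), and for non-compact models in (D), we have proved only lower bounds. The stratified filter uses all the observations to allocate its calls, and its number of cells grows exponentially with $d$. We use it to identify the optimal constant, and make no claim about its performance for moderate $T$.

## Appendix A: Proof of Theorem 1

Multiplying the target by a known constant, we may assume that $[L,U]=[-M/2,M/2]$ and
$$\mu(g)=\mathbb E_\nu\exp\Big\{-\int g\,d\nu\Big\},$$
where $\nu$ is a random measure of mass $t$. In (A) it is Lebesgue measure. In (B) and (C) it is the occupation measure of $W$; in (C) the law of $W$ is reweighted by $\prod f_i(W_i)$.

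In every case the mean measure of $\nu$ is absolutely continuous. Also $\nu$ almost surely has no atoms. In (B) and (C) this holds because $\mathbb P(W_s=W_{s'})=0$ for almost all $(s,s')$.

**The priors.** Take finitely many disjoint small cubes, and continuous functions $0\le\beta_j\le1$ supported in their interiors. Put $x_j=(M/2)\int\beta_j\,d\nu$. Refine the family so that the diameters tend to zero, the cubes exhaust the domain, and each $\beta_j$ equals one outside a vanishing fraction of its cube. Then $\max_jx_j\to0$ and $\sum_jx_j\to a$ in probability, while $\sum_j x_j\le a$. By bounded convergence, for $q=1,2$,
$$\mathbb E_\nu\prod_j\{\cosh(qx_j)+u\sinh(qx_j)\}\to e^{qua},\tag{5}$$
uniformly for $u$ in bounded sets.

For signs $\zeta_j=\pm1$ let $g_\zeta=-(M/2)\sum_j\zeta_j\beta_j$, so that $\mu(g_\zeta)=\mathbb E_\nu\exp\sum_j\zeta_jx_j$. Under $\mathbb P_u$, $|u|\le1$, let the signs be independent with mean $u$.

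An answer depends on at most one sign, which we regard as revealed by the call. Let $N'\le N$ be the number of signs revealed, and put
$$\mathcal L_u=\prod_{j\text{ revealed}}(1+u\zeta_j),\qquad u\in\mathbb R.$$
Under $\mathbb P_0$, given the seed and the revealed signs, the other signs are independent and symmetric. So $\mathcal L_u$ is the conditional mean of $\prod_{\text{all }j}(1+u\zeta_j)$. For $|u|\le1$ it is the likelihood ratio of the run.

**The inequality.** For every real $u$, unbiasedness gives
$$\mathbb E_0[R\mathcal L_u]=\mathbb E_0\Big[\mu(g_\zeta)\prod_j(1+u\zeta_j)\Big]=\mathbb E_\nu\prod_j(\cosh x_j+u\sinh x_j).$$
Take $u=\sqrt{z-1}$ and $u'=2u/(1+u^2)\in[0,1]$. Since $(1+u\zeta_j)^2=z(1+u'\zeta_j)$,
$$\mathbb E_0\mathcal L_u^2=\mathbb E_{u'}z^{N'}\le\sup_g\mathbb Ez^N .$$
By Jensen's inequality,
$$\mathbb E_0R^2\le\sup_g\mathbb EV^2\cdot\mathbb E_\nu\prod_j\cosh(2x_j).$$
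Apply the Cauchy–Schwarz inequality to $\mathbb E_0[R\mathcal L_u]$ and refine the family. By (5) we obtain (3).

Under Poisson domination, $\mathbb Ez^N\le e^{n(z-1)}$. Taking $z=1+a^2/n^2$ and using (2) proves the remaining claims. ∎

**Verification of (H1) and (H2).** Take $u_0=\mu_0=1$. Let $\xi_j$ be the sign newly revealed by call $j$, or zero if there is none. This gives (H1).

The mean $\mathbb E_u\mu$ equals the left side of (5) with $q=1$, and $\mathbb E_u\mu^2$ is at most the left side with $q=2$. For each problem in the sequence we can therefore choose the family so fine that $\mathbb E_u(\mu e^{-ua}-1)^2\le1/a$ for all $|u|\le1$. This gives (H2).

## Appendix B: Proof of Theorem 2

**The limit experiment.** Put
$$\mathcal L_u=\prod_{j\le N}(1+u\xi_j),\qquad \Delta_a=\frac1a\sum_{j\le N}\xi_j,\qquad I_a=\frac1{a^2}\sum_{j\le N}\mathbb E_0(\xi_j^2\mid\text{past}).$$
Then $I_a\le N/a^2$ and $\mathbb E_0\Delta_a^2=O(1)$. Orthogonality of martingale increments gives
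$$\mathbb E_0\Big(a^{-2}\sum_{j\le N}\xi_j^2-I_a\Big)^2\le \frac{\mathbb E_0N}{u_0^2a^4}\to0.$$
Also $\max_j|\xi_j|/a\to0$. A Taylor expansion therefore gives, under $\mathbb P_0$,
$$\log\mathcal L_{\theta/a}=\theta\Delta_a-\theta^2I_a/2+o_P(1).$$

Given the past, $\mathbb E_u\log(1+u\xi_j)\le u\,\mathbb E_u\xi_j\le u^2$. Stopping at $N\wedge k$ and applying Fatou's lemma, we get $\mathbb E_0[\mathcal L_u\log\mathcal L_u]\le u^2\,\mathbb E_uN$. Hence, for fixed $\theta$, the variables $\mathcal L_{\theta/a}$ are uniformly integrable under $\mathbb P_0$.

Assume that the noises are uniformly integrable. Then $(R/\mu_0,\Delta_a,I_a,N/a^2)$ is tight under $\mathbb P_0$. Pass to a subsequence on which it converges in law to $(\rho,\Delta,I,\tau)$, where $0\le I\le\tau$. By change of measure and (H2), for bounded continuous $f$ and every $\theta$,
$$\mathbb E_{\theta/a}f(V,N/a^2)\to\mathbb E\big[f(\rho e^{-\theta},\tau)\,e^{\theta\Delta-\theta^2I/2}\big].\tag{6}$$
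Taking $f=1$, and then using unbiasedness and uniform integrability, we obtain
$$\mathbb E\,e^{\theta\Delta-\theta^2I/2}=1,\qquad \mathbb E\big[\rho\,e^{\theta\Delta-\theta^2I/2}\big]=e^\theta,\tag{7}$$
with absolute convergence.

**Part (ii).** Here $I\le c$. Let $\Delta^*=\Delta+\sqrt{c-I}\,G'$, with $G'$ an independent standard normal. By (7), $\Delta^*$ is $N(0,c)$ and
$$\mathbb E[\rho\, e^{\theta\Delta^*}]=e^{\theta+c\theta^2/2}=\mathbb E\big[e^{\Delta^*/c-1/(2c)}e^{\theta\Delta^*}\big]$$
for all $\theta$. Uniqueness of Laplace transforms gives $\mathbb E(\rho\mid\Delta^*)=e^{\Delta^*/c-1/(2c)}$. Take $G=\Delta^*/\sqrt c$. The argument applies within any subsequence, so it covers every limit law.

**Part (i).** Draw $\theta$ from $N(0,s^2)$, conditioned on $|\theta|\le au_0$, and use the prior with $u=\theta/a$. By (6) and dominated convergence, $(V,N/a^2)$ converges in law to $(\rho e^{-\theta},\tau)$. The joint law of $(\rho,\Delta,I,\tau,\theta)$ is now the product law reweighted by $e^{\theta\Delta-\theta^2I/2}$.

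Under this law, given the other variables, $\theta$ is normal with variance $(I+s^{-2})^{-1}$. This variance is at least $1/\tau_s$, where $\tau_s=\tau+s^{-2}$. Splitting off an independent normal component of variance $1/\tau_s$, we can write
$$\rho e^{-\theta}=H_s\Lambda_{1/\tau_s},$$
with $G$ independent of $(H_s,\tau)$.

By Fatou's lemma, $\mathbb E\tau\le c$, and $\mathbb E|H_s|=\mathbb E|\rho e^{-\theta}|$ is bounded in $s$. So $(H_s,\tau_s)$ converges in law, along some sequence $s\to\infty$, to a pair $(H,\tau)$ with $\mathbb E\tau\le c$.

The map $(H,\tau,G)\mapsto H\Lambda_{1/\tau}$ is continuous, including at $\tau=0$. Letting $s$ increase slowly enough with $a$ gives the stated convergence. We may replace $H$ by $H1\{\tau>0\}$. Uniform integrability then gives $\mathbb EH=\mathbb E[H\Lambda_{1/\tau}]=1$.

**Part (iii).** If the lower limit is finite, pass to a subsequence attaining it. The noises are then uniformly integrable. By (i), Fatou's lemma and the Cauchy–Schwarz inequality, the limit is at least
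$$\mathbb E[H^2e^{1/\tau};\,\tau>0]\ \ge\ 1/\mathbb E e^{-1/\tau}.$$
The function $1/\Psi$, extended by zero at the origin, is increasing and concave, and it dominates $e^{-1/\tau}$. Hence $\mathbb Ee^{-1/\tau}\le1/\Psi(c)$. ∎

## Appendix C: Proof of Theorem 3

We may assume that $\mathbb EV^2<\infty$. For a call whose answer $Y$ has mean $Q$ and standard deviation $\sigma$, and for $k\ge1$, put
$$\xi=1\{\sigma\ge1/k\}\,\frac{Y\wedge k-\mathbb E(Y\wedge k)}{\sigma}.$$
Then $\mathbb E\xi=0$, $\mathbb E\xi^2\le1$ and $|\xi|\le k^2$. Where $Q>0$, the ratio $c^{(k)}=\mathbb E(Y\xi)/Q$ lies in $[0,k^2]$ and tends to $\sigma/Q$ as $k\to\infty$.

For $|u|\le r/k^2$, the laws $(1+u\xi)\,dF_i$ define a model in $\mathcal N_r(\mathcal M)$ with means $Q_i(1+uc_i^{(k)})$. The likelihood ratio of the run is $\mathcal L_u=\prod_{j\le N}(1+u\xi_j)$. Unbiasedness gives, with the left side computed under $\mathcal M$,
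$$\mathbb E[V\mathcal L_u]=\mathbb E_\pi\prod_{i=1}^T(1+uc_i^{(k)}).$$
Since $N\le n$, both sides are polynomials in $u$. The identity therefore holds for every $u>0$.

Successive conditioning gives $\mathbb E\mathcal L_u^2\le(1+u^2)^n\le e^{nu^2}$. Apply the Cauchy–Schwarz inequality, and then Fatou's lemma as $k\to\infty$. With Jensen's inequality and $\log(1+x)\ge x-x^2/2$ for $x\ge0$, this yields
$$\mathbb EV^2\ge e^{-nu^2}\Big\{\mathbb E_\pi\prod_i(1+uc_i)\Big\}^2\ge\exp\{2uS-u^2(n+S_2)\}.$$
Take $u=S/(n+S_2)$. ∎

## Appendix D: Proof of Theorem 4

### Lower bound

We verify (H1) and (H2) with $a=S$ and $\mu_0=\mu(\mathcal M)$. The hypotheses imply that $S/T$ is bounded away from zero. Take
$$\xi=\frac{Y-Q}{\sigma+T^{-1/4}},\qquad u_0=T^{-3/4}/b.$$
Let the prior with index $u$ be the point mass at the model $(1+u\xi)\,dF_i$. Since $|\xi|\le bT^{1/4}$, this model lies in $\mathcal N(\mathcal M)$, and (H1) holds.

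The target of this model satisfies $\mu/\mu_0=\mathbb E_\pi\prod_i(1+u\bar c_i)$, where
$$\bar c_i=\frac{\sigma_i^2}{(\sigma_i+T^{-1/4})Q_i}\in[0,b^2],\qquad|\bar c_i-c_i|\le bT^{-1/4}.$$
Under $\pi$ the states form a Markov chain with transition densities at least $b^{-4}$. Covariances of the $\bar c_i$ therefore decay geometrically, and $\operatorname{Var}_\pi\sum_i\bar c_i=O(T)$. So $\sum_i\bar c_i/S$ is bounded and tends to one in probability.

For $u=\theta/S$ the product equals $\exp\{\theta\sum_i\bar c_i/S+O(1/T)\}$, which proves (H2). Now apply parts (ii) and (iii) of Theorem 2 with $c=1/v$.

### Upper bound

It suffices to treat an arbitrary sequence of admissible regular models $\mathcal M$, with the filter run on arbitrary $\mathcal M'\in\mathcal N(\mathcal M)$. Primes refer to $\mathcal M'$. Both $Q_i'$ and $\sigma_i'^2$ are within a factor $1\pm T^{-1/2}$ of $Q_i$ and $\sigma_i^2$. For the variance this follows from $\operatorname{Var}Y=\min_y\mathbb E(Y-y)^2$.

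Let $\delta\le1/(2b)$. Choose $J$ so that $Q_i$ and $\sigma_i$ vary by at most $\delta/4$ on each $A\times B$. Constants in $O(\delta)$ depend only on $b$. Constants $C$ may depend on all the fixed parameters, but not on $T$. Non-negativity and the bound on the number of calls hold by construction.

**Step 1: a martingale.** Given the past, which includes the pilot, $\gamma_i(f)$ has mean $\gamma_{i-1}(Q_i'f)$. Hence
$$V_i=\gamma_i(Q'_{i+1}\cdots Q'_T1)/\mu'$$
is a martingale with $V_0=1$ and $V_T=V$. This proves unbiasedness.

Write $V_i=V_{i-1}(1+D_i)$, with $D_i=0$ if $V_{i-1}=0$. Otherwise, with $h_i'=h_i^{Q'}$,
$$1+D_i=\sum_{A,B}\frac{w_{iA}}{n_{iAB}}\sum_{l=1}^{n_{iAB}}Y_l\,h_i'(x_l'),\qquad w_{iA}=\frac{\gamma_{i-1}(A)}{J\,\gamma_{i-1}(Q_i'h_i')}.\tag{8}$$
The summands are conditionally independent, and $w_{iA}$, $Y_l$ and $h_i'$ are bounded.

Because $\tilde Q_i\in[1/b,b]$, we have $p_{iAB}\ge b^{-5}J^{-2}$ and $\sum_{A,B}p_{iAB}\le b$. It follows that $n_{iAB}\ge T/C$ for large $T$, whatever the pilot returns. Hoeffding's lemma gives
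$$\mathbb E(e^{yD_i}\mid\text{past})\le e^{Cy^2/T},\qquad y\in\mathbb R.\tag{9}$$
In particular $\mathbb EV^q\le\mathbb Ee^{q\sum_iD_i}\le e^{Cq^2}$ for every $q>0$.

**Step 2: stability.** Call $K$ *close* if $|K_i-Q_i|\le\delta$ everywhere, for all $i$.

We use the theorem of Birkhoff (1957): an integral operator with kernel in $[1/b,b]$ contracts the distance $\operatorname{osc}\log(f/\tilde f)$ between positive functions by the factor $(b^2-1)/(b^2+1)$. Replacing $Q_i$ by $K_i$ adds at most $4b\delta$ to this distance at each step. Summing a geometric series and using the normalisations gives
$$\eta_i^K=\{1+O(\delta)\}\eta_i^Q,\qquad h_i^K=\{1+O(\delta)\}h_i^Q,\tag{10}$$
uniformly in $i$ and $T$.

Let $\bar Y_i$ be the kernel which equals, on $A\times B$, the average of the $n_{iAB}$ answers in SF2. Apply Hoeffding's inequality, with a union bound over the $TJ^2$ triples. With probability tending to one, the sequences $Q'$, $\tilde Q$ and $\bar Y$ are all close, and $|\tilde\sigma_{iAB}-\sigma_i|\le\delta$ on each $A\times B$. Call this event $\mathcal E$.

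**Step 3: conditional variances.** The cell masses satisfy
$$\gamma_i(B)=J^{-1}\sum_A\gamma_{i-1}(A)\bar Y_i(A,B).$$
After normalisation they are thus the cell masses of $\eta_i^{\bar Y}$. On $\mathcal E$, applying (10) to $\bar Y$, $Q'$ and $\tilde Q$ shows that
$$w_{iA}h_i'(x')=\{1+O(\delta)\}\,p_{iAB},\qquad x'\in B.$$

The conditional standard deviation of $w_{iA}Y_lh_i'(x_l')$ is therefore at most $p_{iAB}\{\tilde\sigma_{iAB}+O(\delta)\}$. Use (8), the allocation SF1, and the inequality $(\sigma+k\delta)^2\le(\sigma+\delta)(\sigma+k^2\delta)$. On $\mathcal E$ they give
$$\hat v:=\sum_i\operatorname{Var}(D_i\mid\text{past})\le\frac1\lambda\sum_{i,A,B}p_{iAB}\{\tilde\sigma_{iAB}+O(\delta)\}.$$

By (10), $\sum_{i,A,B} p_{iAB}\tilde\sigma_{iAB}=S+O(\delta T)$. The definition of $\lambda$ now gives $\hat v\le\{S+O(\delta T)\}^2/n^\circ$. Since $n^\circ\sim n\ge\alpha T^2$, we can fix $\delta$ so that $\mathbb P(\hat v\le v^*)\to1$, where $v^*=v+\varepsilon$.

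**Step 4: comparison with the log-normal law.** Put $V^*=V\Lambda_{(v^*-\hat v)^+}$, with $G$ independent of the filter. By Jensen's inequality, $\mathbb E\varphi(V)\le\mathbb E\varphi(V^*)$.

By (9), $\mathbb E|D_i|^q=O(T^{-q/2})$ for each $q$. Hence $\max_i|D_i|$, $\sum_i|D_i|^3$ and $\sum_iD_i^2-\hat v$ tend to zero in probability, and
$$\log V^*=\sum_iD_i+\sqrt{(v^*-\hat v)^+}\,G-v^*/2+o_P(1).$$

Regard the Gaussian term as $T$ further martingale increments of equal conditional variance. The total conditional variance tends to $v^*$ in probability, and Lyapunov's condition holds. The martingale central limit theorem gives $V^*\Rightarrow\Lambda_{v^*}$. All positive moments of $V^*$ are bounded, so $\mathbb E\varphi(V^*)\to\mathbb E\varphi(\Lambda_{v^*})$. ∎

## Appendix E: Proof of Theorem 5

**Lower bounds.** Theorem 2(iii) and Appendix A give $\liminf\mathcal V(ca^2)\ge\Psi(c)$ in all three problems.

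For the product, suppose that along some sequence there are algorithms with worst-case mean cost at most $n$ and $n\sup_g\mathbb EV^2\le(e-\varepsilon)a^2$. Since $\mathbb EV^2\ge1$, we may assume that $n/a^2\to c\in[0,e]$. If $c>0$, Theorem 2(iii) gives a contradiction, because $c\Psi(c)\ge e$.

If $c=0$, average $k=\lfloor\varepsilon a^2/(2n)\rfloor$ independent runs. The new cost bound $kn$ satisfies $kn/a^2\to\varepsilon/2$, and the new relative second moment is at most $1+\sup_g\mathbb EV^2/k$. Their product is at most $(e-\varepsilon/2)a^2$, which we have just excluded.

**Upper bounds.** It suffices to treat $c\ge1$. The randomisation described in Section 6 then gives $e/c$ for $c<1$, and $c=1$ gives the product $ea^2$. In problem (A), use (1) with $n=ca^2$, which is non-negative for large $a$.

In problem (C), shift $g$ so that it takes values in $[0,M]$. Fix a step $h$ with $1/h$ an integer, and put $T=t/h$. Let $q_h$ be the Brownian transition density on $\mathbb T^d$. Let $\tilde f_i=f_{ih}$ if $ih$ is an integer, and $\tilde f_i=1$ otherwise. Answer the call $(i,x,x')$ with
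$$Y=\tilde f_i(x')\,q_h(x,x')\Big[e^{-Mh}+(1-e^{-Mh})\prod_{j=1}^{\kappa}\Big\{1-\frac{g(W_{\psi_j})}M\Big\}\Big].$$
Here $W$ is a Brownian bridge on the torus from $x$ to $x'$ over $[0,h]$, and the $\psi_j$ are independent and uniform on $[0,h]$. The count $\kappa$ is Poisson with parameter $Mh$, conditioned to be positive. The bracket is GPE-1 with its term for $\kappa=0$ evaluated exactly. Its mean is $\mathbb E\exp\{-\int_0^hg(W_s)\,ds\}$, so this model has the required target $\mu$.

The model is regular, uniformly in $g$ and $t$. Indeed, the bracket lies in $[e^{-Mh},1]$, and its prefactor is uniformly Lipschitz and bounded away from $0$ and $\infty$. The law of $(\kappa,W_{\psi_1},\dots,W_{\psi_\kappa})$ does not involve $g$. By Scheffé's lemma, applied given $\kappa$ and the times, it is continuous in $(x,x')$ in total variation, and by compactness uniformly so. Thus $Q_i$ and $\sigma_i$ have a common modulus of continuity.

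The range of the bracket gives $c_i\le(e^{Mh}-1)/2$, so
$$S\le a\,\frac{e^{Mh}-1}{Mh}.$$
Each call uses on average $\bar\kappa=Mh/(1-e^{-Mh})$ evaluations of $g$. Run the stratified filter with $n=\lfloor ca^2/\bar\kappa\rfloor$ calls, so that the mean number of evaluations is at most $ca^2$. Theorem 4(ii), with $\varphi(x)=x^2$, gives
$$\limsup_{t\to\infty}\ \sup_g\mathbb EV^2\le\exp\Big\{\frac{\bar\kappa}{c}\Big(\frac{e^{Mh}-1}{Mh}\Big)^2+\varepsilon\Big\}.$$
The right side tends to $e^{1/c}$ as $\varepsilon$ and $h$ tend to zero. ∎
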